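# A ONE-STAGE CONVERGENCE PROOF FOR A FEASIBLE BFGS INTERIOR POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand, Gilbert, and Jan-Jégou introduced a BFGS primal-dual interior point method for convex programs with a strictly feasible point, Lipschitz gradients, and a strongly convex objective or strongly concave constraint. Their main theorem gives global q-superlinear convergence for a fixed barrier parameter, when the Hessians are continuous near the limit and radially Lipschitz at it, and the Armijo constant is below 1/2. We give a short, self-contained proof under the same hypotheses. It uses one Lyapunov function, which combines the merit function with the Byrd–Nocedal potential, and needs no preliminary proof of convergence or of a linear rate. We also recover convergence of the outer iterates to the analytic center of the optimal set, under strict complementarity and with inner tolerances negligible compared with the barrier parameter.

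**Key words.** analytic center, BFGS update, convex programming, interior point algorithm, Lyapunov function, superlinear convergence

**AMS subject classifications.** 90C25, 90C51, 90C53

## 1. Introduction.

This paper is concerned with the convex program

$$\min f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1.1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex and the components $c_{(i)}$ of $c:\mathbb R^n\to\mathbb R^m$ are concave. Its Lagrangian is $\ell(x,\lambda)=f(x)-\lambda^\top c(x)$. We write $\nabla c(x)$ for the $n\times m$ matrix of constraint gradients, $C(x)$ and $\Lambda$ for the diagonal matrices built from $c(x)$ and $\lambda$, and $e$ for the vector of ones.

Armand, Gilbert, and Jan-Jégou [2] solve (1.1) with first derivatives only; see [3] for a variant with infeasible iterates. For a barrier parameter $\mu>0$, their inner algorithm looks for a solution $z=(x,\lambda)$ of

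$$\nabla_x\ell(x,\lambda)=0,\qquad C(x)\lambda=\mu e,\qquad (c(x),\lambda)>0. \tag{1.2}$$

It moves along the direction $d=(d^x,d^\lambda)$ given by

$$\begin{pmatrix} M&-\nabla c(x)\\ \Lambda\nabla c(x)^\top& C(x)\end{pmatrix}\begin{pmatrix}d^x\\ d^\lambda\end{pmatrix}=\begin{pmatrix}-\nabla_x\ell(x,\lambda)\\ \mu e-C(x)\lambda\end{pmatrix}, \tag{1.3}$$

where $M$ is a BFGS approximation of $\nabla^2_{xx}\ell$. The step-size comes from backtracking on the merit function (see also [1, 7])

$$\psi(z)=\varphi(x)+\sum_{i=1}^m\Big(\lambda_{(i)}c_{(i)}(x)-\mu\log\big(\lambda_{(i)}c_{(i)}(x)\big)\Big),\qquad \varphi(x)=f(x)-\mu\sum_{i=1}^m\log c_{(i)}(x).$$

Suppose that a strictly feasible point exists, that the gradients are Lipschitz, and that one of $f,-c_{(1)},\dots,-c_{(m)}$ is strongly convex. Suppose also that the Hessians are continuous near the solution of (1.2) and radially Lipschitz at it, and that the Armijo constant is below $1/2$. The main result of [2], Theorem 4.4 there, states that the iterates then converge q-superlinearly from any strictly feasible point and any positive definite matrix, and that the unit step-size is eventually accepted.

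The proof in [2] has the two stages of the classical theory of Powell [12] and of Byrd and Nocedal [4]. The first counts the iterations at which $M$ behaves well and obtains an r-linear rate. This rate makes the errors summable, which allows a second analysis of the updates, leading to the condition of Dennis and Moré [6]. The two results on BFGS matrices and the line-search estimate needed on the way are quoted from the literature. The recent unconstrained analyses of Rodomanov [14] and of Jin, Jiang, and Mokhtari [9] also begin with a global linear rate.

We show that the first stage can be dropped. Take coordinates in which $\nabla^2_{xx}\ell$ is the identity at the solution, and let $\Phi(M)=\operatorname{tr}M-\log\det M$ be the potential of [4]. An update lowers $\Phi$ by a quantity $D_k$ that measures the error of $M_k$ along the step. It raises $\Phi$ by at most a multiple of the current gap in $\psi$. If $D_k$ is large, it absorbs this increase. If it is not, the step removes a fixed fraction of the gap, and the decrease of $\psi$ absorbs the increase. Hence, for a suitable constant $\sigma$, the quantity

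$$\Phi(M_k)+\sigma\psi(z_k)$$

decreases at every iteration. Convergence and the Dennis–Moré condition follow from this together.

Two structural facts remove most of the computations due to the constraints. First, although $\psi$ need not be convex in $(x,\lambda)$, it is convex in $(x,C(x)\lambda)$. Second, (1.3) is a variable metric step for $\psi$, so that one Taylor expansion gives both the unit step-size and the rate.

Several ingredients are borrowed. The second fact is due to Forsgren and Gill [7], and its matrix is the doubly augmented matrix of [8]. The identity for $\Phi$ comes from [4]; the symmetric form used here is [14, Lemma 2.1]. The closest Lyapunov argument that we know is that of Kumada, Marumo, and Takeda [10, section 6.3], who add a multiple of the square root of the optimality gap to a matrix distance. Their method uses curvature pairs computed from the Hessian and a gradient safeguard that forces a linear decrease at every step. No such decrease is available here, and the alternative described above is what replaces it.

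Section 2 presents the inner algorithm and the two structural facts. Section 3 examines a single iteration, and section 4 proves the main theorem. Section 5, on which that proof does not depend, recovers the other convergence theorems of [2].

## 2. The inner algorithm and its merit function.

Norms are Euclidean. The letters $a$ and $K$ stand for positive constants that may change from line to line and never depend on the iteration index. The parameter $\mu>0$ is fixed until section 5.

*Assumption* 2.1. (i) The functions $f,-c_{(1)},\dots,-c_{(m)}$ are convex on $\mathbb R^n$, with locally Lipschitz gradients, and one of them is strongly convex. (ii) Some $x$ satisfies $c(x)>0$.

By (i), there is a $\kappa>0$ such that, for $\lambda>0$ and $\kappa_\lambda:=\kappa\min(1,\lambda_{(1)},\dots,\lambda_{(m)})$,

$$\ell(y,\lambda)\ge\ell(x,\lambda)+\nabla_x\ell(x,\lambda)^\top(y-x)+\kappa_\lambda\|y-x\|^2\quad\text{for all }x,y. \tag{2.1}$$

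Moreover, either $f$ is strongly convex or the feasible set is compact. In both cases,

$$f(x)\ge a\|x\|^2-K\quad\text{whenever }c(x)\ge0. \tag{2.2}$$

Let $\mathcal Z:=\{(x,\lambda):(c(x),\lambda)>0\}$. We fix a starting point $z_1\in\mathcal Z$ and put $\mathcal L:=\{z\in\mathcal Z:\psi(z)\le\psi(z_1)\}$.

**LEMMA 2.2.** *Suppose that Assumption 2.1 holds. Then $\psi$ has exactly one stationary point $\hat z=(\hat x,\hat\lambda)$, which minimizes $\psi$ and is the unique solution of (1.2). The set $\mathcal L$ is compact, and for $z\in\mathcal L$*

$$\|z-\hat z\|^2\le K\big(\psi(z)-\psi(\hat z)\big),\qquad \psi(z)-\psi(\hat z)\le K\|\nabla\psi(z)\|^2. \tag{2.3}$$

*Proof.* The map $\Theta(x,s):=(x,C(x)^{-1}s)$ is a $C^1$ diffeomorphism from the open convex set $\{(x,s):(c(x),s)>0\}$ onto $\mathcal Z$. In the variable $w=(x,s)$, the merit function becomes the convex function

$$\chi(w):=\psi(\Theta(w))=\varphi(x)+\sum_{i=1}^m\big(s_{(i)}-\mu\log s_{(i)}\big).$$

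Each $c_{(i)}$ lies below an affine function. With (2.2), this shows that $\varphi$ tends to $+\infty$ at infinity and at the boundary of its domain. So does each term of the sum. Hence $\chi$ has compact level sets.

Next, $\chi$ is strongly convex on compact convex subsets of its domain. This is clear for the sum. For $\varphi$, put $\nu:=\mu C(x)^{-1}e$, so that $\nabla\varphi(x)=\nabla_x\ell(x,\nu)$. The concavity of the logarithm and (2.1) give

$$\varphi(y)-\varphi(x)\ge\ell(y,\nu)-\ell(x,\nu)\ge\nabla\varphi(x)^\top(y-x)+\kappa_\nu\|y-x\|^2,$$

and $\kappa_\nu$ is bounded away from zero on compact sets.

Thus $\chi$ has exactly one stationary point, its minimizer $\hat w$. The equation $\nabla\chi(w)=0$ is (1.2) for $z=\Theta(w)$. We set $\hat z:=\Theta(\hat w)$. On the compact convex level set $\Theta^{-1}(\mathcal L)$,

$$a\|w-\hat w\|^2\le\chi(w)-\chi(\hat w)\le\|\nabla\chi(w)\|\,\|w-\hat w\|,$$

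which implies (2.3) for $\chi$. The Jacobian of $\Theta$ is bounded on that set, so $\|z-\hat z\|\le K\|w-\hat w\|$ and $\|\nabla\chi(w)\|\le K\|\nabla\psi(z)\|$. This gives (2.3) for $\psi$. ∎

For $z\in\mathcal Z$, write $J:=\nabla c(x)$ and $S:=C(x)^{-1}\Lambda$. The gradient

$$\nabla\psi(z)=\begin{pmatrix}\nabla f(x)+J\lambda-2\mu JC(x)^{-1}e\\ c(x)-\mu\Lambda^{-1}e\end{pmatrix} \tag{2.4}$$

is locally Lipschitz on $\mathcal Z$. Following [7, 8], we introduce the matrix

$$H(z,M):=\begin{pmatrix}M+2JSJ^\top&J\\ J^\top&S^{-1}\end{pmatrix}.$$

**LEMMA 2.3.** *Let $z\in\mathcal Z$ and let $M$ be symmetric positive definite. Then $H(z,M)$ is positive definite, and (1.3) is equivalent to*

$$H(z,M)\,d=-\nabla\psi(z). \tag{2.5}$$

*Proof.* In (1.3), add $2JC(x)^{-1}$ times the second block row to the first, and then multiply the second by $\Lambda^{-1}$. The result is (2.5). Positive definiteness follows from the identity, valid for every $d$,

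$$d^\top H(z,M)\,d=(d^x)^\top Md^x+\|S^{1/2}J^\top d^x\|^2+\|S^{1/2}J^\top d^x+S^{-1/2}d^\lambda\|^2. \qquad ∎ \tag{2.6}$$

Here is the inner algorithm of [2]. Its parameters are $\omega\in\,]0,1[$ and $0<\tau<\tau'<1$. It starts from $z_1$ and any symmetric positive definite matrix $M_1$.

**ALGORITHM $A_\mu$** (iteration $k$).

1. Obtain $d_k$ from (1.3), with $z=z_k$ and $M=M_k$.
2. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$ until $z_k+\alpha d_k\in\mathcal Z$ and
$$\psi(z_k+\alpha d_k)\le\psi(z_k)+\omega\alpha\nabla\psi(z_k)^\top d_k. \tag{2.7}$$
Call the accepted value $\alpha_k$, and put $z_{k+1}:=z_k+\alpha_kd_k$.
3. With $\delta_k:=x_{k+1}-x_k$ and $\gamma_k:=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$, put
$$M_{k+1}:=M_k-\frac{M_k\delta_k\delta_k^\top M_k}{\delta_k^\top M_k\delta_k}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top\delta_k}. \tag{2.8}$$
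If $\delta_k=0$, where this formula has no meaning, keep $M_{k+1}:=M_k$.

If $z_k=\hat z$, then $d_k=0$, $\alpha_k=1$, and the sequence is constant from there on. All our claims on $A_\mu$ are trivial in that case, so we assume that $z_k\ne\hat z$ for every $k$. By Lemmas 2.2 and 2.3, $d_k$ is then a descent direction, Step 2 terminates, and the iterates stay in $\mathcal L$. Since $\mathcal L$ is a compact subset of $\mathcal Z$, (2.1) and the Lipschitz property of the gradients give

$$\gamma_k^\top\delta_k\ge a\|\delta_k\|^2,\qquad\|\gamma_k\|\le K\|\delta_k\|. \tag{2.9}$$

By Lemma 3.1 below, $M_{k+1}$ is therefore positive definite, and the algorithm is well defined.

## 3. The effect of one iteration of Algorithm $A_\mu$.

For a symmetric positive definite matrix $M$, let $\Phi(M):=\operatorname{tr}M-\log\det M$. This number is nonnegative, as one sees on the eigenvalues. Given vectors $\delta$ and $y$ with $y^\top\delta>0$, write

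$$y=t\delta+\|\delta\|v,\qquad t>0,\quad v\perp\delta,$$

and measure the discrepancy between them by

$$D(\delta,y):=(t-1-\log t)+\frac{\|v\|^2}{t}. \tag{3.1}$$

Since $1-1/t\le\log t\le t-1$, both terms are nonnegative, and

$$D(\delta,y)\le\frac{(t-1)^2+\|v\|^2}{t}=\frac{\|y-\delta\|^2}{y^\top\delta}. \tag{3.2}$$

Along the iterations, we use the three nonnegative quantities

$$\Delta_k:=\psi(z_k)-\psi(\hat z),\qquad D_k:=D(\delta_k,M_k\delta_k),\qquad G_k:=D(\delta_k,\gamma_k),$$

with $D_k=G_k=0$ when $\delta_k=0$. The sequence $\{\Delta_k\}$ is nonincreasing.

The next identity is known [4, 14]. We prove it for completeness.

**LEMMA 3.1.** *If $M_k$ is symmetric positive definite and $\gamma_k^\top\delta_k>0$, then $M_{k+1}$ is symmetric positive definite and*

$$\Phi(M_{k+1})=\Phi(M_k)-D_k+G_k. \tag{3.3}$$

*Proof.* Use an orthonormal basis whose first vector is $\delta_k/\|\delta_k\|$. The first two terms of (2.8) form a symmetric matrix that annihilates $\delta_k$, so it has the form $\operatorname{diag}(0,R)$. Hence $M_k$ and $M_{k+1}$ are both of the form

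$$\begin{pmatrix}0&0\\0&R\end{pmatrix}+\frac{yy^\top}{y^\top\delta_k}=\begin{pmatrix}t&v^\top\\ v&R+vv^\top/t\end{pmatrix},$$

with the same $R$, and with $y=M_k\delta_k$ and $y=\gamma_k$, respectively. Such a matrix is positive definite exactly when $R$ is, and its determinant is $t\det R$. The value of $\Phi$ at it is therefore $1+D(\delta_k,y)+\Phi(R)$. ∎

Identity (3.3) also holds, trivially, when $\delta_k=0$. We now show that a bound on $D_k$ is enough for the step to remove a fixed fraction of the gap.

**PROPOSITION 3.2.** *Suppose that Assumption 2.1 holds. For every $T\ge0$ there is a $\beta\in\,]0,1[$ such that, for all $k$,*

$$D_k\le T\quad\Longrightarrow\quad\Delta_k-\Delta_{k+1}\ge\beta\Delta_k.$$

*Proof.* Constants in this proof may depend on $T$. If $D_k\le T$, then in (3.1) the number $t$ lies in a fixed compact subinterval of $]0,\infty[$ and $v$ is bounded. As $\delta_k=\alpha_kd_k^x$, it follows that

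$$(d_k^x)^\top M_kd_k^x\ge a\|d_k^x\|^2,\qquad\|M_kd_k^x\|\le K\|d_k^x\|.$$

These inequalities also hold if $\delta_k=0$. By (2.6), the first gives $d_k^\top H(z_k,M_k)d_k\ge\min(a,1)\,d_k^\top H(z_k,I)d_k$. The matrices $H(z,I)$ are bounded and uniformly positive definite on the compact set $\mathcal L$. Therefore (2.5) yields

$$-\nabla\psi(z_k)^\top d_k\ge a_1\|d_k\|^2,\qquad\|\nabla\psi(z_k)\|\le K\|d_k\|, \tag{3.4}$$

for some constant $a_1>0$. In particular, $\|d_k\|\le\|\nabla\psi(z_k)\|/a_1\le K$.

Choose $\rho>0$ so that the closed $\rho$-neighborhood of $\mathcal L$ lies in $\mathcal Z$, and let $L$ be a Lipschitz constant of $\nabla\psi$ on it. If $\alpha\|d_k\|\le\rho$ and $L\alpha\le2(1-\omega)a_1$, then

$$\psi(z_k+\alpha d_k)-\psi(z_k)\le\alpha\nabla\psi(z_k)^\top d_k+\tfrac L2\alpha^2\|d_k\|^2\le\omega\alpha\nabla\psi(z_k)^\top d_k.$$

So there is an $\bar\alpha\in\,]0,1]$, independent of $k$, such that no trial value $\alpha\le\bar\alpha$ is rejected. Consequently $\alpha_k\ge\tau\bar\alpha$, and (2.7) and (3.4) give

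$$\Delta_k-\Delta_{k+1}\ge\omega\tau\bar\alpha\,a_1\|d_k\|^2\ge a\|\nabla\psi(z_k)\|^2.$$

The second inequality in (2.3) completes the proof. ∎

## 4. The Lyapunov function and the q-superlinear rate.

We now add the second order hypothesis of [2, Theorem 4.4].

*Assumption* 4.1. Each function $\xi\in\{f,c_{(1)},\dots,c_{(m)}\}$ is $C^2$ near $\hat x$ and satisfies $\|\nabla^2\xi(x)-\nabla^2\xi(\hat x)\|\le K\|x-\hat x\|$ there.

The matrix $\hat M:=\nabla^2_{xx}\ell(\hat x,\hat\lambda)$ is positive definite by (2.1). Consider the change of variable $x=P\tilde x$ with $P:=\hat M^{-1/2}$. It turns a run of Algorithm $A_\mu$ into a run of the same algorithm, with matrices $PM_kP$, pairs $(P^{-1}\delta_k,P\gamma_k)$, and the same multipliers and step-sizes. It preserves Assumptions 2.1 and 4.1, and q-superlinear convergence does not depend on the norm. In this section we may therefore assume that

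$$\hat M=I.$$

**PROPOSITION 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold, with $\hat M=I$. There is a $\sigma>0$ such that $E_k:=\Phi(M_k)+\sigma\Delta_k$ satisfies*

$$E_{k+1}\le E_k-\tfrac12D_k-\Delta_k\quad\text{for all }k\ge1. \tag{4.1}$$

*In particular, $D_k\to0$ and $z_k\to\hat z$.*

*Proof.* Let $r_k:=\max(\|z_k-\hat z\|,\|z_{k+1}-\hat z\|)$. We first check that

$$\|\gamma_k-\delta_k\|\le Kr_k\|\delta_k\|.$$

When $r_k$ is below a small fixed radius, this follows from Assumption 4.1 and the formula

$$\gamma_k-\delta_k=\int_0^1\big(\nabla^2_{xx}\ell(x_k+u\delta_k,\lambda_{k+1})-\nabla^2_{xx}\ell(\hat x,\hat\lambda)\big)\delta_k\,\mathrm du.$$

When $r_k$ is not below that radius, it follows from (2.9). Now (3.2) and (2.9) give $G_k\le Kr_k^2$, while (2.3) and $\Delta_{k+1}\le\Delta_k$ give $r_k^2\le K\Delta_k$. Hence, for some constant $K_1$,

$$G_k+\Delta_k\le K_1\Delta_k. \tag{4.2}$$

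Take $\beta$ from Proposition 3.2 with $T:=2K_1\Delta_1$, and set $\sigma:=K_1/\beta$. Then

$$K_1\Delta_k\le\tfrac12D_k+\sigma(\Delta_k-\Delta_{k+1}). \tag{4.3}$$

Indeed, both terms on the right are nonnegative. The first is at least $K_1\Delta_k$ if $D_k>T$, and the second is at least $K_1\Delta_k$ if $D_k\le T$.

Adding (3.3), (4.2), and (4.3) gives (4.1). Since $E_k\ge0$, we obtain $\sum_k(\frac12D_k+\Delta_k)\le E_1$. Thus $D_k\to0$ and $\Delta_k\to0$, and $z_k\to\hat z$ by (2.3). ∎

We can now prove the main theorem of [2].

**THEOREM 4.3.** *Suppose that Assumptions 2.1 and 4.1 hold and that $\omega<\frac12$. For any $z_1\in\mathcal Z$ and any symmetric positive definite $M_1$, the iterates of Algorithm $A_\mu$ converge to $\hat z$, we have $\alpha_k=1$ for all large $k$, and*

$$\|z_{k+1}-\hat z\|=o(\|z_k-\hat z\|).$$

*Proof.* Normalize $\hat M=I$ as above. By Proposition 4.2, $p_k:=z_k-\hat z$ tends to zero, and so does $D_k$. In (3.1), the latter forces $t\to1$ and $v\to0$. This is the Dennis–Moré condition

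$$(M_k-I)\,d_k^x=o(\|d_k^x\|). \tag{4.4}$$

Differentiating (2.4) gives, for $z$ near $\hat z$,

$$\nabla^2\psi(z)=\begin{pmatrix}\nabla^2_{xx}\ell\big(x,\,2\mu C(x)^{-1}e-\lambda\big)+2\mu JC(x)^{-2}J^\top&J\\ J^\top&\mu\Lambda^{-2}\end{pmatrix}.$$

Since $C(\hat x)\hat\lambda=\mu e$, the matrix $\hat H:=\nabla^2\psi(\hat z)$ equals $H(\hat z,I)$, which is positive definite. By (2.5), (4.4), and the convergence of $H(z_k,I)$ to $\hat H$,

$$\hat Hd_k+o(\|d_k\|)=-\nabla\psi(z_k)=-\hat Hp_k+o(\|p_k\|).$$

It follows first that $d_k=O(\|p_k\|)$, and then that

$$z_k+d_k-\hat z=p_k+d_k=o(\|p_k\|). \tag{4.5}$$

In particular, $z_k+d_k\in\mathcal Z$ for large $k$. Expanding about $\hat z$ and using (4.5), we get

$$\psi(z_k+d_k)-\psi(z_k)=-\tfrac12p_k^\top\hat Hp_k+o(\|p_k\|^2),\qquad\nabla\psi(z_k)^\top d_k=-p_k^\top\hat Hp_k+o(\|p_k\|^2).$$

Because $\omega<\frac12$, (2.7) holds with $\alpha=1$ for large $k$. Then $z_{k+1}=z_k+d_k$, and (4.5) is the asserted rate. ∎

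## 5. The outer iterations.

This section recovers Theorems 3.4, 5.1, and 5.3 of [2], which do not assume second derivatives. The first follows from section 3 by the counting argument of [4].

**THEOREM 5.1.** *Suppose that Assumption 2.1 holds. Then the iterates of Algorithm $A_\mu$ converge r-linearly to $\hat z$.*

*Proof.* By (2.9) and (3.2), $\{G_k\}$ is bounded. Summing (3.3) gives $D_1+\dots+D_k\le K_1k$ for some constant $K_1$. So at least half of the indices $i\le k$ satisfy $D_i\le2K_1$. Proposition 3.2 yields $\Delta_{k+1}\le(1-\beta)^{k/2}\Delta_1$, and (2.3) concludes the proof. ∎

The outer algorithm uses positive sequences $\mu^j\to0$ and $\epsilon^j\to0$.

**ALGORITHM A** (outer iteration $j$). From any point of $\mathcal Z$ and any symmetric positive definite matrix, run Algorithm $A_\mu$ with $\mu=\mu^j$. Stop at an iterate $z^j=(x^j,\lambda^j)$ such that

$$\|\nabla_x\ell(x^j,\lambda^j)\|\le\epsilon^j,\qquad\|C(x^j)\lambda^j-\mu^je\|\le\epsilon^j. \tag{5.1}$$

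Each outer iteration is finite, by Theorem 5.1. The convexity of $\ell(\cdot,\lambda^j)$ and (5.1) give, for every $x$,

$$f(x^j)+(\lambda^j)^\top c(x)\le f(x)+m\mu^j+\big(m+\|x-x^j\|\big)\epsilon^j. \tag{5.2}$$

Both remaining theorems come from this inequality.

**THEOREM 5.2.** *Suppose that Assumption 2.1 holds. Then $\{z^j\}$ is bounded, and each of its limit points is a primal-dual solution of (1.1).*

*Proof.* Fix $x$ with $c(x)>0$. By (2.2) and (5.2),

$$a\|x^j\|^2+(\lambda^j)^\top c(x)\le K(1+\|x^j\|).$$

Since $\lambda^j>0$, this bounds $x^j$ and then $\lambda^j$. Passing to the limit in (5.1) gives the Karush–Kuhn–Tucker conditions. ∎

Let $\mathcal S_P$ and $\mathcal S_D$ be the sets of primal and dual solutions. As for any convex program possessing a Karush–Kuhn–Tucker pair, the set of all such pairs is $\mathcal S_P\times\mathcal S_D$ (see [13, section 28]). Define

$$B:=\{i:c_{(i)}(x)>0\text{ for some }x\in\mathcal S_P\},\qquad N:=\{i:\lambda_{(i)}>0\text{ for some }\lambda\in\mathcal S_D\}.$$

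These sets are disjoint by complementarity. *Strict complementarity* means that $B\cup N=\{1,\dots,m\}$. The *analytic centers* of $\mathcal S_P$ and $\mathcal S_D$ are the maximizers of $\prod_{i\in B}c_{(i)}(x)$ over $\mathcal S_P$ and of $\prod_{i\in N}\lambda_{(i)}$ over $\mathcal S_D$, an empty product being $1$.

The last proof follows the argument of McLinden [11], as adapted in [2]. It also establishes the existence and uniqueness of the centers in the case considered.

**THEOREM 5.3.** *Suppose that Assumption 2.1 and strict complementarity hold, and that $\epsilon^j=o(\mu^j)$. Then $\{x^j\}$ and $\{\lambda^j\}$ converge to the analytic centers of $\mathcal S_P$ and $\mathcal S_D$.*

*Proof.* Put $q_i(z):=c_{(i)}(x)$ for $i\in B$ and $q_i(z):=\lambda_{(i)}$ for $i\in N$, and let $Q:=\prod_{i=1}^mq_i$. Take any $z=(x,\lambda)\in\mathcal S_P\times\mathcal S_D$. Then $f(x)=\ell(x,\lambda)\le f(x^j)-\lambda^\top c(x^j)$. Adding (5.2) and using the boundedness of $\{x^j\}$ gives

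$$\sum_{i=1}^m\frac{q_i(z)}{q_i(z^j)}\,\lambda^j_{(i)}c_{(i)}(x^j)=\lambda^\top c(x^j)+(\lambda^j)^\top c(x)\le m\mu^j+o(\mu^j).$$

Since $\lambda^j_{(i)}c_{(i)}(x^j)\ge\mu^j-\epsilon^j$, we obtain $\sum_iq_i(z)/q_i(z^j)\le m+o(1)$.

Let $z^*=(x^*,\lambda^*)$ be a limit point of $\{z^j\}$. For each $i$, a choice of $z$ with $q_i(z)>0$ shows that $q_i(z^*)>0$. Therefore

$$\sum_{i=1}^m\frac{q_i(z)}{q_i(z^*)}\le m\quad\text{for all }z\in\mathcal S_P\times\mathcal S_D.$$

By the inequality of arithmetic and geometric means, $Q(z)\le Q(z^*)$, and equality forces $q_i(z)=q_i(z^*)$ for all $i$.

Thus $z^*$ maximizes $Q$ on $\mathcal S_P\times\mathcal S_D$, and any other maximizer $z$ has $\lambda=\lambda^*$ and $c(x)=c(x^*)$. Suppose that $x\ne x^*$. The midpoint $\bar x$ of these two points lies in $\mathcal S_P$, so $f$ is not strongly convex and some $c_{(i)}$ is strongly concave. Then $c(\bar x)\ge c(x^*)$, with strict inequality for this index, which therefore belongs to $B$. This gives $Q(\bar x,\lambda^*)>Q(z^*)$, a contradiction.

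Hence $Q$ has a unique maximizer, namely the pair of analytic centers, and it is the only limit point of the bounded sequence $\{z^j\}$. ∎

## 6. Discussion.

*What the argument saves.* Theorem 4.3 rests on Lemmas 2.2, 2.3, and 3.1 and Propositions 3.2 and 4.2, all proved above. The r-linear rate and the count of good iterations play no part in it. The two results on BFGS matrices quoted in [2] (Lemmas 3.3 and 4.3 there) are replaced by one use of (3.3), through (4.3). The separate analyses of the unit step-size and of the rate (Propositions 4.1 and 4.2 there) both reduce to (4.5).

*Hölder continuous Hessians.* Theorem 4.3 remains true if $\|x-\hat x\|$ is replaced in Assumption 4.1 by $\|x-\hat x\|^\theta$, with $\theta\in\,]0,1]$. Conditions of this kind are familiar in the unconstrained theory [5]. The proof of (4.2) then gives $G_k\le K\Delta_k^\theta$, and Proposition 3.2 holds for $\Delta_k^\theta$ with the constant $1-(1-\beta)^\theta$. Proposition 4.2 therefore holds with $\Delta_k^\theta$ in place of $\Delta_k$. The proof of Theorem 4.3 is unchanged.

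*Linear equality constraints.* As in [2, section 6], such constraints can be eliminated by parametrizing the affine subspace that they define. The results above then apply whenever the assumptions hold on that subspace.

*Limits of the analysis.* Our constants come from compactness and depend on $\mu$ and on the starting data. We obtain no explicit complexity bounds of the kind proved in [9, 14] for unconstrained problems. The questions raised in [2] about removing strong convexity and about a superlinear rate for the outer iterates are not addressed here.
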